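# Summarized Chain-of-Thought Can Force Transformers to Generalize from Two Trivial Inputs to All Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained with summarized Chain-of-Thought (SCoT) on easy problems sometimes solve far harder ones. We show that the format of the reasoning trace can make this unavoidable. For every Turing machine and space bound we construct a randomized SCoT format with polylogarithmic overhead in tokens and context. In this format, *every* constant-depth softmax transformer with polylogarithmic width and weights is, per segment, about as reliable on all inputs as on one accepted and one rejected input of our choice. The theorem is unconditional and assumes nothing about training. With majority voting, 95% accuracy on two trivial inputs suffices for exponentially long computations. For polynomial-size transformers of constant or polylogarithmic depth, we prove that such formats exist if and only if some polynomial-size computation is hard on average for a single forward pass.

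## 1 Introduction

An expressivity theorem provides one choice of weights that is correct on every input. It says little about weights that were fitted to easy inputs. Brösamle & Eckstein (2026) approach this gap from both sides. They construct small low-precision transformers that simulate Turing machines with SCoT, and they train SCoT models on Sudoku. A model trained on puzzles whose solver traces have at most $2^{12}$ tokens solves 92 of their 100 hardest puzzles, each of which needs over a million. They call this *constant-space generalization* and leave open when it occurs.

A bounded context does not guarantee it. Consider a machine that counts down from a number in its input. If the summaries display the tape, a model can be perfect on all short runs and fail whenever a high digit of the counter is set. Existing guarantees exclude such models through assumptions on the learner or on what the training data cover. We change the trace so that such models do not exist.

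**Main results.** Fix a Turing machine, a space bound $s$, one accepted input and one rejected input. Both inputs may be trivial. We give a format that uses $(t+s)\operatorname{polylog}s$ tokens for $t$ steps and context $s\operatorname{polylog}s$. Let $T$ be any softmax transformer within given constant depth and polylogarithmic size bounds, and suppose it deviates from the format with probability at most $\varepsilon$ on these two inputs.

- On every input that needs time $t$ and space at most $s$, the model fails with probability $O(1+t/s)\cdot(\varepsilon+s^{-\omega(1)})$. Some model in the class has negligible $\varepsilon$ (Theorem 4.1).
- If $\varepsilon\le 1/20$, then $O(\log t)$ votes per round make it correct with high probability on every such input. For models with polylogarithmically many parameter bits, fitting polylogarithmically many trivial runs suffices (Corollaries 4.2 and 4.3).

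We then consider transformers of polynomial size and constant or polylogarithmic depth. For these, formats that force generalization exist exactly when serial computation beats a forward pass on average (Theorem 5.2).

**Construction Outline.** A *lock* encodes a bit so that a chain of thought can recover it but a single forward pass cannot. A random string whose parity is the bit is an example. We split the machine's configuration into a random mask and a masked copy, and lock both. Segments alternate between opening the mask and opening the masked copy. Each segment locks its results, and summarization deletes everything that was open.

The open part of a context then has a distribution that depends only on whether and how the machine has halted. A model whose reliability depended on the input would have to see into a lock.

**Expressivity and Learnability.** The argument turns a limit on expressivity into a generalization guarantee. It applies to whatever model training returns, but it does not show that gradient descent reaches small loss. Our format is designed for the proof: it needs a randomized input encoding and fresh random tokens, and we make no claim about the natural Sudoku format. The unconditional theorem has small overhead only well below logarithmic depth. Deeper models are covered by Theorem 5.2 under its hardness condition.

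**Prior Work.** Table 1 lists representative guarantees. Our method comes from cryptography, where one arranges that an untrusted device cannot tell tests from real work (Chung et al., 2010; Dziembowski et al., 2016). Appendix A gives further credit.

| Work | Models covered | Training data | Test inputs |
|---|---|---|---|
| Brösamle & Eckstein (2026) | one constructed model | none | all within the space bound |
| Joshi et al. (2025) | every consistent model | random inputs | same distribution |
| X. Huang et al. (2025) | idealized regularized learner | all short inputs | longer inputs, restricted tasks |
| Y. Huang et al. (2025) | one layer, gradient descent | short state-tracking problems | longer ones |
| Theorem 4.1 | every bounded model with small loss | runs on two inputs | all within the space bound |

*Table 1: Scope of correctness guarantees.*

## 2 Preliminaries

### 2.1 Turing Machines and Circuits

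Let $M$ be a multi-tape Turing machine with an accepting and a rejecting halting state, neither of which is initial. An input $w$ is *valid* if $M$ halts on it using space at most $s$, including the input. Write $t(w)$ for its running time.

Configurations are encoded by $S=O_M(s)$ bits. The *status* of a configuration is wait, accept or reject. A multi-tape machine can advance a configuration by $s$ steps in time $O_M(s)$, leaving halted configurations unchanged. Time $\tau$ on such a machine is simulated by circuits of size $O(\tau\log\tau)$ (Pippenger & Fischer, 1979).

Hence there is a *round circuit* with $G=O_M(s\log s)$ gates of fan-in two that maps $z$ to the advanced configuration $C(z)$. It also outputs the status of $z$ on two status gates. We take all its outputs to be distinct gates. An input needs
$$R(w)=\lceil t(w)/s\rceil+1$$
rounds, and the first round has status wait.

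### 2.2 Transformers

A *model* maps a context to logits and samples the next token from their softmax.

**Definition 2.1 (Bounded transformers).** An $(L,B)$-bounded transformer has at most $L$ layers, at most $B$ heads per layer, and state and value dimensions at most $B$. The initial state $x_i$ is any function of $i$ and token $i$ with entries in $[-B,B]$. A layer computes
$$o_i^h=\sum_{j\le i}\operatorname{softmax}_j\big(a^h_{ij}(x_i,x_j)\big)\,v^h_j(x_j),\qquad x_i\leftarrow u_i(x_i,o_i^1,\dots,o_i^H),$$
and the final logits are $g_i(x_i)$. On arguments with entries in $[-B,B]$, all maps $a,v,u,g$ have entries in $[-B,B]$ and are $B$-Lipschitz in the maximum norm.

The class $\mathcal T(L,B)$ consists of all models whose logits are always within $1/16$ of those of such a transformer.

A standard softmax decoder whose dimensions, parameters and positional embeddings are bounded by $W\ge2$ is $(L,W^{O(L)})$-bounded. Its activations are at most $W^{O(L)}$, and we can clip the arguments of each map to that range. The definition also admits rotary encodings and normalization with a stabilizer of at least $1/W$.

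The tolerance $1/16$ allows for rounding. By the error recursion in Appendix C.1, activations and attention weights may be rounded to $O(L\log B)$ mantissa bits, provided the exponent range is sufficient.

### 2.3 Summarized Chain-of-Thought Formats

In SCoT, a segment ends with an answer or with a summary, and a summary becomes the entire prompt of the next segment. We make one addition: the decoding loop appends to each prompt a *seed* of fresh uniform bit tokens.

**Definition 2.2 (Format).** A format for $(M,s)$ consists of a randomized encoder, which maps a valid input to a first prompt, and a rule, which maps a prompt and a seed to a continuation. Prompts and seeds have fixed lengths. A continuation ends with the next prompt `<summ>`…`</summ>` or with an answer `<outp>`$b$`</outp>`. Every run of the rule must end with the answer of $M$.

A *segment* is a prompt followed by its seed and continuation. When a model $T$ generates the continuations, let $\operatorname{dev}_T(w)$ be the probability that it ever departs from the rule. Let $\operatorname{err}_T(w)\le\operatorname{dev}_T(w)$ be the probability that it does not give the correct answer.

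For a valid rejected input $w_0$ and a valid accepted input $w_1$, put
$$\varepsilon_T=\max\{\operatorname{dev}_T(w_0),\operatorname{dev}_T(w_1)\}.$$
Since $1-p\le-\ln p$, each deviation probability is at most the expected cross-entropy loss summed over the generated tokens of a run.

## 3 Locked Format Constructions

### 3.1 Locks

**Definition 3.1 (Lock).** A lock consists of a randomized circuit $\operatorname{Lock}:\{0,1\}\to\{0,1\}^k$ and a circuit $\operatorname{Open}$ such that $\operatorname{Open}(\operatorname{Lock}(b))=b$ always. The advantage of a test $D$ is
$$\operatorname{adv}(D)=\big|\Pr[D(\operatorname{Lock}(0))=1]-\Pr[D(\operatorname{Lock}(1))=1]\big|.$$

Strings are locked bit by bit with independent randomness. The *parity lock* maps $b$ to a uniform $k$-bit string of parity $b$. A configuration $z$ is encoded as
$$\operatorname{Enc}(z)=\big(\operatorname{Lock}(z\oplus\mu),\ \operatorname{Lock}(\mu)\big),\qquad \mu\text{ uniform in }\{0,1\}^S.$$
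To decode, one opens both parts and adds them. Neither operation uses the transition function of $M$.

### 3.2 Simulating Turing Machines with Locked Summaries

The wires of the round circuit are its inputs and gates. Gate $g$ applies a function $\phi_g$ to wires $g'$ and $g''$. A round starts from $\operatorname{Enc}(z)$ and takes two segments.

**Prepare.**

1. Open $\mu$ and use its bits as the masks $\lambda_i$ of the input wires.
2. Give the two status gates mask $0$. Give every other gate a fresh uniform mask $\lambda_g$.
3. For every gate, compute the four bits
$$\tau_g(a,b)=\phi_g(a\oplus\lambda_{g'},\,b\oplus\lambda_{g''})\oplus\lambda_g .$$
4. Let $\mu'$ list the masks of the gates that output $C(z)$. The summary holds the unopened $\operatorname{Lock}(z\oplus\mu)$ and fresh locks of all tables $\tau_g$ and of $\mu'$.

**Evaluate.**

1. Open $z\oplus\mu$ and use its bits as the values $y_i$ of the input wires.
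2. For each gate in order, select the lock of $\tau_g(y_{g'},y_{g''})$ and open it to obtain $y_g$. The other three locks stay closed.
3. If the status gates say accept or reject, give that answer. Otherwise the summary holds fresh locks of the values $y_g$ at the gates that output $C(z)$, and the unopened $\operatorname{Lock}(\mu')$.

Each procedure is a circuit that takes its randomness from the seed. The *locked format* writes out all gate values of this circuit, one per token. Appendix B.1 gives the layout. If Lock and Open have size at most $\kappa\ge k$, segments have length at most
$$N=O_M\big(\kappa s\log^2(\kappa s)\big).$$

There are four *kinds* of segment: Prepare, and Evaluate with each of the three statuses. A *projection* is a map from $\{0,1\}^k$ to token strings in which each token depends on at most one bit.

**Proposition 3.2 (Segments hide the configuration).** A round started from $\operatorname{Enc}(z)$ reports the status of $z$. If the status is wait, its final summary is distributed as $\operatorname{Enc}(C(z))$.

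Let $\sigma,\sigma'$ be segments of the same kind in rounds started from $\operatorname{Enc}(z)$ and $\operatorname{Enc}(z')$. If a test $D$ has $\operatorname{adv}(D\circ\pi)\le\gamma$ for every projection $\pi$, then
$$\big|\Pr[D(\sigma)=1]-\Pr[D(\sigma')=1]\big|\le 2N\gamma .$$

This is a statement about single segments. Two consecutive segments together reveal $z$, but an SCoT model never sees both.

**Proposition 3.3 (The format is expressible).** There is a standard softmax decoder of constant depth whose final state contains the one-hot vector of the correct next token throughout every continuation. It uses binary positional embeddings, and its dimensions and parameters are bounded by $(\log N)^{O(1)}$.

Both propositions are proved in Appendix B.

## 4 Softmax Transformers and Generalization

### 4.1 From Two Inputs to All Inputs

**Theorem 4.1.** There is an absolute constant $c$ such that the following holds for every $M$, all sufficiently large $s$, all $L\ge c$ and all $B\ge(L\log s)^c$. There is a format for $(M,s)$ whose runs on $w$ have $2R(w)$ segments, each of length at most $sB^{cL^2}$, with these properties.

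1. For every $T\in\mathcal T(L,B)$, every choice of $w_0,w_1$ and every valid $w$,
$$\operatorname{dev}_T(w)\le 4R(w)\,\big(\varepsilon_T+2^{-B}\big).$$
2. Some $T^*\in\mathcal T(L,B)$ deviates with probability at most $2^{-B}$ per segment.

For constant $L$ and polylogarithmic $B$, the overhead $B^{cL^2}$ is polylogarithmic. With polylogarithmic $B$ it remains $s^{o(1)}$ for $L=o(\sqrt{\log s/\log\log s})$. If $M$ halts on $w_0$ and $w_1$ within $s$ steps, their runs have only four segments.

The proof, in Appendix C, uses the parity lock. It estimates the probability that $T$ deviates on a segment by a small-depth Boolean circuit, and such circuits cannot detect parity. The estimate is accurate up to a constant *factor*, so it remains useful when $\varepsilon_T$ is very small.

The bound also holds for greedy decoding of $T$, with $8$ in place of $4$. A greedy mistake can only occur where sampling errs with probability at least $1/2$.

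### 4.2 Training and Ultra-Long Reasoning

Both corollaries concern the format of Theorem 4.1.

**Corollary 4.2 (Every fitting model generalizes).** Fix a set of at most $2^P$ models in $\mathcal T(L,B)$, and draw $m$ runs on each of $w_0,w_1$. With probability at least $1-\delta$, every model in the set whose total cross-entropy on these runs is at most $1$ has
$$\varepsilon_T\le \frac{2\,(P+2+\ln(1/\delta))}{m}.$$

For a low-precision architecture of polylogarithmic size, $P$ is polylogarithmic.

A single run cannot in general last much longer than $1/\varepsilon_T$ segments. For example, a model can imitate $T^*$ except that it aborts whenever the seed begins with a fixed number of ones. Voting removes this limit. In *$J$-fold voting*, the decoding loop runs each round $J$ times from independent encodings of the current configuration. It decodes the results and continues with the majority.

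**Corollary 4.3 (Constant accuracy suffices).** Let $T\in\mathcal T(L,B)$ have $\varepsilon_T\le1/20$. On every valid input $w$, voting with $J\ge8\ln(R(w)/\delta)$ gives the correct answer with probability at least $1-\delta$.

Thus fitting $O(P+\log(1/\delta))$ runs of four segments suffices for all inputs, including those that take time $2^{\Theta(s)}$.

## 5 Larger and Deeper Transformers

Let $\mathcal C$ be nonuniform $\mathsf{TC}^0$ or nonuniform $\mathsf{NC}$. These are the polynomial-size threshold circuits of constant and of polylogarithmic depth, respectively. A *$\mathcal C$-model* is a family of circuits in $\mathcal C$, indexed by $s$, that maps contexts to next tokens.

These classes describe finite-precision transformers of polynomial size and the corresponding depth. A layer can be evaluated in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023; Chiang, 2025). Conversely, a wide transformer can copy its context to one position and evaluate a threshold circuit there.

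**Definition 5.1.** A family of formats for $M$ *forces generalization in $\mathcal C$* if the following hold.

1. Its encoders have polynomial size, its segments have polynomial length, and some $\mathcal C$-model never deviates from it.
2. For some polynomial $p$, every run on $w$ has between $t(w)/p(s)$ and $t(w)p(s)$ segments.
3. There is a polynomial $q$ such that every $\mathcal C$-model $T$ has a function $\nu(s)=s^{-\omega(1)}$ with
$$\operatorname{err}_T(w)\le q(s)\,t(w)\,\big(\varepsilon_T+\nu(s)\big)$$
for every choice of $w_0,w_1$ and every valid $w$.

The first condition prevents the guarantee from being vacuous. The second requires long computations to correspond to long runs.

**Theorem 5.2 (Characterization).** The following are equivalent.

- **(a)** Every Turing machine has a family of formats that forces generalization in $\mathcal C$.
- **(b)** There are Boolean functions $f_s$ with polynomial-size circuits, distributions $X_s$ with polynomial-size samplers, and a polynomial $p$, such that every family in $\mathcal C$ errs on $f_s(X_s)$ with probability at least $1/p(s)$ for all large $s$.

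The proof is in Appendix D. For $\mathsf{NC}$, condition (b) is an average-case, nonuniform version of $\mathsf P\ne\mathsf{NC}$.

For $\mathsf{TC}^0$, a worst-case assumption suffices: that no $\mathsf{TC}^0$ family solves the word problem of the group $A_5$ on infinitely many lengths (Appendix D.3). By Barrington (1989), this is the almost-everywhere form of $\mathsf{TC}^0\ne\mathsf{NC}^1$. The conjecture commonly used to argue that shallow transformers cannot track state therefore also implies that they can be forced to generalize.

## 6 Conclusion and Future Work

Constant-space generalization can be guaranteed by the trace format for every bounded shallow transformer, regardless of how it was trained. For polynomial-size models, this is possible exactly when serial computation has an average-case advantage over one forward pass.

It remains open whether natural formats hide enough about an instance's difficulty for a similar argument to apply. It is also open whether the model can sample its own seeds in Theorem 4.1.

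## A Related Work

**Generalization of reasoning.** Yang et al. (2025) and Brösamle & Eckstein (2026) give space-efficient simulations with summaries. Abbe et al. (2024) and Hou et al. (2024) design scratchpads that improve length generalization in experiments. Yang et al. (2026) are close in spirit to this paper. They study minimum-description-length learners whose visible context is a subproblem that may already have appeared in training. Liang et al. (2026) bound end-to-end error through step-level risk. Our bound applies to every model in the class, and the test contexts may lie entirely outside the support of the training contexts.

**Hiding a computation.** Locks are a version of time-lock puzzles (Rivest et al., 1996). The masked gate tables are one-time truth tables (Ishai et al., 2013), and working on two shares alternately is familiar from leakage resilience (Juma & Vahlis, 2010).

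Compilers that hide wire values from shallow circuits are known for parity encodings (Faust et al., 2010; Rothblum, 2012; Bogdanov et al., 2019) and for group products (Miles & Viola, 2013). They use the algebraic structure of the encoding. Proposition 3.2 uses the erasure built into SCoT and works with any lock, which Theorem 5.2 needs. Testing followed by randomized voting goes back to Blum et al. (1993), and Dziembowski et al. (2016) combine it with secret sharing against malicious hardware.

**Transformer constructions and limits.** Hahn (2020) studies the difficulty of parity. Hao et al. (2022) and Li et al. (2024) simulate restricted transformers by constant-depth Boolean circuits. Evaluating one gate per token follows Li et al. (2024). Binary addressing followed by denoising follows Brösamle & Eckstein (2026).

## B Additional Material for Section 3

### B.1 Token Sequence

Implement Prepare and Evaluate with NAND gates. A lock is copied by negating each bit twice. To select one of four locks, compute four selector bits from $y_{g'},y_{g''}$. Then take the NAND of each lock bit with its selector and combine the four results. In particular, a gate that touches an unselected lock has value $1$.

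Pad both circuits to $n_0$ data inputs, $n$ seed inputs and $n$ gates, where $n_0+2\le n=O(\kappa(S+G))$. Unused data bits are $0$. The last $n_0+2$ gates hold the new data, a halt flag and an answer flag. Prepare sets both flags to $0$.

The *text* of a circuit lists, for each gate, the positions of its two operands in the segment as $r$-bit numbers. Let $\Pi$ be the text of the current circuit and $\Pi'$ that of the other. A segment is

> `<summ>` $\Pi$ $\Pi'$ data `</summ>` seed, gate values, `<summ>` $\Pi'$ $\Pi$ new data `</summ>`

except that the last block is the answer if the halt flag is set. The vocabulary consists of two bits and four delimiters.

Take $r$ to be the least power of two for which this fits in $2^r$ positions. Then $r=O(\log n)$ and $N=O(n\log n)$. The first prompt has the text of Prepare first, and its data is the encoding of the initial configuration.

### B.2 Proof of Proposition 3.2

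**Correctness.** Let $v_g$ be the true value of wire $g$ on input $z$. The identity $y_g=v_g\oplus\lambda_g$ holds at the inputs. It propagates to each gate because
$$\tau_g(y_{g'},y_{g''})=\phi_g(v_{g'},v_{g''})\oplus\lambda_g .$$
The status gates have mask $0$ and therefore show the true status.

The final summary locks $C(z)\oplus\mu'$ and $\mu'$. The mask $\mu'$ is uniform, and each of these locks uses its own random bits, which are independent of $\mu'$. So the summary is distributed as $\operatorname{Enc}(C(z))$.

**Hiding.** For each kind of segment we identify a *visible part* $V$ and at most $N$ *closed locks* with three properties.

1. The law of $V$ depends only on the kind.
2. Given $V$, the closed locks are independent locks of bits determined by $V$ and $z$.
3. Given $V$, each token is constant or a function of one bit of one closed lock. These functions do not depend on $z$.

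For Prepare, let $V$ consist of $\operatorname{Lock}(\mu)$ and the seed. Its law does not involve $z$, and it determines $\mu$. The closed locks are those of $z\oplus\mu$. They are only copied, and every other token is a function of $V$. All three properties follow.

For Evaluate, let $V$ consist of the vector $y$ of all masked wire values, the locks that get opened, and the seed. Given $\lambda$, the locks in the prompt are independent locks of bits determined by $\lambda$ and $z$. For fixed $z$, conditioning on $\lambda$ is the same as conditioning on $y=v\oplus\lambda$.

The vector $y$ is uniform outside the status gates, where it is fixed by the kind. It determines which locks get opened, and their contents are exactly its bits. This proves properties 1 and 2. The closed locks are the unselected table entries and the locks of $\mu'$. The former affect no gate value and the latter are only copied, which proves property 3.

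Now replace the closed locks by independent copies of $\operatorname{Lock}(0)$, one at a time. In each step, condition on $V$ and on the other closed locks. The segment is then a projection of the lock being replaced, so the acceptance probability of $D$ changes by at most $\gamma$.

After at most $N$ steps, the distribution depends only on the kind. Applying this to both $\sigma$ and $\sigma'$ proves the bound. ∎

### B.3 Proof of Proposition 3.3

All blocks have fixed offsets. From its binary index, position $i$ can therefore compute the block containing $i+1$ and the addresses of

- the $2r$ bits in $\Pi$ that describe the next gate,
- the two flags, and
- the bit to be copied if $i+1$ lies in the new summary.

This takes comparisons, additions and a shift, since $r$ is a power of two. These operations have AND/OR/NOT circuits of constant depth and size $r^{O(1)}$.

One attention layer reads these addresses. A second reads the two operands named by the gate description. Each address is first replaced by its minimum with $i$, which only affects reads whose results are unused. A final constant-depth circuit selects a NAND value, a copied bit or a delimiter.

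An AND of $u$ literals is the single neuron $\operatorname{ReLU}(\sum\text{literals}-u+1)$, and OR follows by negation. Writing each gate to a fresh coordinate implements the circuits exactly in constantly many layers.

For a read, let the query and key be the $\pm1$ binary representations of the address and the position. The matching position has an inner product larger than all others by at least $2$. Scaling the query by $r^{O(1)}$ gives it attention weight at least $3/4$. Let the value indicate the token $1$. Then the head output $o$ is within $1/4$ of the desired bit, and
$$2\operatorname{ReLU}(o-\tfrac14)-2\operatorname{ReLU}(o-\tfrac34)$$
recovers that bit exactly. ∎

## C Additional Material for Section 4

In this appendix, circuits have AND and OR gates of unbounded fan-in and negations. For a token string $\sigma$, write
$$e_i=1-T(\sigma_i\mid\sigma_{<i}),\qquad \ell_T(\sigma)=1-\prod_i(1-e_i),$$
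where $i$ ranges over the positions after the seed.

Let $\sigma^1,\sigma^2,\dots$ be the segments of a random correct run on $w$. Coupling this run with that of $T$ through the same encoding and seeds gives
$$\operatorname{dev}_T(w)=1-\mathbb E\prod_j\big(1-\ell_T(\sigma^j)\big).$$
Consequently,
$$\max_j\mathbb E\,\ell_T(\sigma^j)\ \le\ \operatorname{dev}_T(w)\ \le\ \sum_j\mathbb E\,\ell_T(\sigma^j).\tag{1}$$

### C.1 Tools

Linial et al. (1993) show that a circuit of depth $\Delta$ and size $Z$ has Fourier weight at most $2Z\cdot2^{-j^{1/\Delta}/20}$ above degree $j$. Taking $j=k-1$ bounds its advantage against the parity lock:
$$\operatorname{adv}(D)\le2\sqrt{2Z}\cdot2^{-(k-1)^{1/\Delta}/40}.\tag{2}$$

**Lemma C.1 (Sipser, 1983; Stockmeyer, 1983).** Let $0<\eta<1$. A circuit of constant depth and size $\exp((r/\eta)^{O(1)})$ can estimate the number of ones among $2^r$ bits within a factor $e^{\pm\eta}$.

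*Proof.* Let $X$ be the set of ones. An OR gate detects $X=\emptyset$. Otherwise put $u=\lceil8r/\eta^2\rceil$ and $Y=X^u\subseteq\{0,1\}^{ur}$.

Let $Q_b$ assert that there are linear maps $h_1,\dots,h_b:\mathbb F_2^{ur}\to\mathbb F_2^b$ such that each $y\in Y$ is separated from the rest of $Y$ by some $h_j$. This statement has four quantifier blocks over strings of length $(ur)^{O(1)}$. It therefore has a circuit of the claimed depth and size.

If $Q_b$ holds, then $|Y|\le b2^b$. If $|Y|\le2^{b-1}$, random maps fail for a given $y$ with probability at most $2^{-b}$, so $Q_b$ holds by a union bound. The least $b\ge1$ satisfying $Q_b$ thus obeys
$$b\le ur+1,\qquad 2^{b-2}<|Y|\le b2^b.$$
It determines $|X|$ within a factor $(4(ur+1))^{1/u}\le e^\eta$. ∎

**Lemma C.2.** Let $T\in\mathcal T(L,B)$, and fix a string length of at most $2^B$. There is a distribution over circuits $D$ of depth $O(L)$ and size $\exp(B^{O(L)})$ such that every string $\sigma$ of that length satisfies
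$$e^{-1/4}\,\ell_T(\sigma)\le\Pr_D[D(\sigma)=1]\le e^{1/4}\,\ell_T(\sigma).$$

*Proof.* Put $\eta=1/(16B(12B^3)^L)$. We approximate the states of the underlying bounded transformer on the grid $\eta\mathbb Z$, always rounding toward zero. A state then has $B^{O(L)}$ bits. Any function of that many bits has a depth-two circuit of size $\exp(B^{O(L)})$.

**One layer.** Fix a position $i$, a head and a value coordinate. Label each $j\le i$ by the pair $(a,v)$ of its rounded score and rounded value, both computed from the approximate states. There are $O(B^2/\eta^2)$ possible labels, and each label is a function of two states.

Lemma C.1 gives an estimate $\hat n_{a,v}$ of the number of positions with each label. We approximate the head output by
$$\frac{\sum_{a,v}\hat n_{a,v}\,e^a\,v}{\sum_{a,v}\hat n_{a,v}\,e^a}.$$
The next rounded state is a function of the current one and all these estimates, which together have $B^{O(L)}$ bits. So a layer costs constant depth and size $\exp(B^{O(L)})$.

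**Error propagation.** Suppose the states have error at most $\xi$. A counting error of $e^{\pm\eta}$ acts like an additive score error of $\eta$. Thus the scores are off by at most $B\xi+2\eta$, and the values by at most $B\xi+\eta$.

Since $\|\operatorname{softmax}(a)-\operatorname{softmax}(a')\|_1\le2\|a-a'\|_\infty$, each head output has error at most
$$2B(B\xi+2\eta)+B\xi+\eta\le5B^2(\xi+\eta).$$
The next states have error at most $6B^3(\xi+\eta)$. The initial error is at most $\eta$, so the final error is at most $(12B^3)^L\eta$.

The resulting logits are within $1/16$ of those of the bounded transformer, and hence within $1/8$ of those of $T$. Every token probability is therefore correct within a factor $\rho=e^{1/4}$. The same holds for the estimate $\hat e_i$ of $e_i$, which is a sum of token probabilities.

**The test.** Draw independent uniform thresholds $U_i\in[0,1]$, and let $D$ accept if $U_i<\hat e_i$ for some $i$. For fixed thresholds, this is an OR of functions of one state and one token. It accepts with probability $\hat\ell=1-\prod_i(1-\hat e_i)$.

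Keep each event $U_i<\hat e_i$ independently with probability $1/\rho$. Some event occurs and is kept with probability at least $\hat\ell/\rho$. These thinned events are independent and have probabilities $\hat e_i/\rho\le e_i$, so $\hat\ell/\rho\le\ell_T(\sigma)$. Exchanging $e_i$ and $\hat e_i$ gives the other inequality. ∎

### C.2 Proof of Theorem 4.1

Use the locked format with the parity lock. Substituting a projection into a circuit only replaces its inputs by literals and constants. By (2), we can choose $k=B^{O(L^2)}$ so that circuits of the depth and size in Lemma C.2 have advantage at most $\gamma=2^{-3B}$. The constant in the exponent of $k$ does not depend on $c$.

For large $c$ and $s$, we then have $N\le sB^{cL^2}$. Moreover, $\log N=O(\log s+L^2\log B)$. Since $B\ge(L\log s)^c$, we can make $\log N$ smaller than any prescribed positive power of $B$. In particular $N\le2^B$, so Lemma C.2 applies.

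**Part 1.** The runs on $w_0$ and $w_1$ together contain all four kinds of segment. Let $\sigma$ be a segment of a round on $w$, and choose a segment $\sigma'$ of the same kind from one of those two runs. By (1), $\mathbb E\,\ell_T(\sigma')\le\varepsilon_T$.

Apply Proposition 3.2 to each circuit $D$ from Lemma C.2 and average. This gives
$$
\begin{aligned}
\mathbb E\,\ell_T(\sigma)&\le e^{1/4}\Pr[D(\sigma)=1]\\
&\le e^{1/4}\big(\Pr[D(\sigma')=1]+2N\gamma\big)\\
&\le e^{1/2}\varepsilon_T+2e^{1/4}N\gamma\ \le\ 2\big(\varepsilon_T+2^{-B}\big).
\end{aligned}\tag{3}
$$
Summing over the $2R(w)$ segments and using (1) proves the claim.

**Part 2.** The decoder in Proposition 3.3 is $(O(1),(\log N)^{O(1)})$-bounded, and hence $(L,B)$-bounded. Take as logits $B$ times its one-hot output, with that output clipped to $[0,1]$. It deviates with probability at most $5Ne^{-B}\le2^{-B}$ per segment. ∎

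### C.3 Proofs of Corollaries 4.2 and 4.3

For Corollary 4.2, fix $T$ and $b\in\{0,1\}$. Let $F_j\in[0,1]$ be one minus the probability that $T$ assigns to the continuations of the $j$th run on $w_b$. The $F_j$ are independent with mean $\operatorname{dev}_T(w_b)$, and each is at most the cross-entropy of its run.

Since $e^{-x}\le1-x/2$ on $[0,1]$, Markov's inequality gives
$$\Pr\Big[\sum_jF_j\le1\Big]\le\exp\big(1-m\operatorname{dev}_T(w_b)/2\big).$$
A union bound over the at most $2^{P+1}$ pairs $(T,b)$ proves the claim. ∎

For Corollary 4.3, suppose all earlier votes were correct. Stop each attempt at the length prescribed by the format, and count malformed attempts as wrong. By (3), an attempt is wrong with probability at most $4(1/20+2^{-B})\le1/4$.

The attempts are independent. By Hoeffding's inequality, the correct result lacks a strict majority with probability at most $e^{-J/8}$. A union bound over the $R(w)$ rounds finishes the proof. ∎

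## D Additional Material for Section 5

Both choices of $\mathcal C$ are closed under projections, negations and majorities of polynomially many circuits.

### D.1 Proof of Theorem 5.2: (b) implies (a)

Put $\delta=1/(3p(s))$ and $u=\lceil s/\delta\rceil$. For independent samples $x_1,\dots,x_u$ of $X_s$, define
$$\operatorname{Lock}(b)=\big(x_1,\dots,x_u,\ b\oplus f_s(x_1)\oplus\dots\oplus f_s(x_u)\big).$$
Locking and opening have polynomial size. We show that every family in $\mathcal C$ has negligible advantage, following the proof of the XOR lemma in Impagliazzo (1995).

Suppose $D$ has advantage at least $\gamma=s^{-O(1)}$ for infinitely many $s$. Write $\chi=\prod_j(-1)^{f_s(x_j)}$. The advantage equals $|\mathbb E[(D(x,0)-D(x,1))\chi]|$. Hence one of $2D(x,0)-1$, $2D(x,1)-1$ and the constant $1$ has, up to sign, correlation at least $\gamma/2$ with $\chi$. Call this circuit $D'$.

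Call a distribution $Y$ *dense* if $X_s=\delta Y+(1-\delta)Y'$ for some distribution $Y'$. Given a dense $Y$, draw the $x_j$ from this mixture. Except with probability $(1-\delta)^u\le e^{-s}$, some sample comes from $Y$. Condition on the index of the first such sample and fix all other samples in the best way. For large $s$, this gives a restriction of $\pm D'$ whose correlation with $(-1)^{f_s}$ under $Y$ is at least $\gamma/4$.

The dense distributions form a compact convex set. By the minimax theorem, one random choice of restriction achieves expected correlation at least $\gamma/4$ under every dense $Y$. The points at which its expected correlation is below $\gamma/4$ have $X_s$-probability less than $\delta$. Otherwise, conditioning on them would give a dense counterexample.

A majority of $O(\gamma^{-2}\log(1/\delta))$ sampled restrictions therefore has expected error at most $2\delta<1/p(s)$. Fixing the best sample gives a family in $\mathcal C$ that contradicts (b).

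Now use this lock in the locked format. Each correct token is a constant-size function of the flags, the bits identifying the current circuit, and tokens at fixed positions. So condition 1 of Definition 5.1 holds. Condition 2 holds because a run has $2R(w)$ segments.

For a $\mathcal C$-model $T$, let $D$ test whether $T$ mispredicts some token of a continuation. This test lies in $\mathcal C$. Choosing the worst kind and projection for each $s$ again gives a family in $\mathcal C$, whose advantage $\gamma(s)$ is therefore negligible. Proposition 3.2 and (1) now give
$$\operatorname{err}_T(w)\le2R(w)\big(\varepsilon_T+2N\gamma(s)\big).$$
Since $R(w)\le2t(w)$, condition 3 follows. ∎

### D.2 Proof of Theorem 5.2: (a) implies (b)

Let $M$ read a bit $b$ and a binary number $v$, count $v$ down to zero, and answer $b$. Take a family of formats for $M$ with polynomials $p,q$ as in Definition 5.1. Let $T^*$ be a $\mathcal C$-model that never deviates.

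Set $w_b=(b,0)$. Choose a polynomially bounded power of two $\tau$ such that every run on $w_0$ or $w_1$ has at most $\tau$ segments. Let $w^*=(1,\lceil(\tau+1)p(s)\rceil)$. For large $s$ this input is valid and has polynomial running time, and every run on it has more than $\tau$ segments.

For a prompt $x$, let $f_s(x)=1$ if $T^*$, started from $x$ with all-zero seeds, gives no answer within $\tau$ segments. Cutting off each segment at the format's length bound makes this a polynomial-size computation. It has value $0$ on every prompt of every run on $w_0$ or $w_1$. It has value $1$ on every first prompt for $w^*$.

Sample $X_s$ as follows.

- With probability $1/2$, output a first prompt for $w^*$.
- Otherwise choose $b\in\{0,1\}$ and $j\in\{1,\dots,\tau\}$ uniformly. Output the $j$th prompt of a run on $w_b$, or its last prompt if there are fewer.

Suppose a family $D$ in $\mathcal C$ errs on $f_s(X_s)$ with probability $\delta$. Let $T$ answer $0$ immediately if $D$ accepts the current prompt, and otherwise follow $T^*$. This is a $\mathcal C$-model with $\varepsilon_T\le4\tau\delta$ and $\operatorname{err}_T(w^*)\ge1-2\delta$. Condition 3 gives
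$$1-2\delta\le q(s)\,t(w^*)\,\big(4\tau\delta+\nu(s)\big).$$
For large $s$, the term involving $\nu$ is at most $1/2$. Hence
$$\delta\ge\frac1{4+8\tau\,q(s)\,t(w^*)}.$$
The denominator is bounded by a polynomial that does not depend on $D$, which proves (b). ∎

### D.3 A Worst-Case Assumption for Constant Depth

Let $X_s$ be uniform on $A_5^s$, and let $f_s$ test whether the product is the identity. Suppose a $\mathsf{TC}^0$ family errs with probability below $1/200$ on infinitely many lengths. Conditional on any one of the 60 possible products, it then errs with probability below $3/10$.

Following Kilian (1988), replace an arbitrary word $(g_i)$ by $(h_{i-1}^{-1}g_ih_i)$, where $h_0=h_s=1$ and the other $h_i$ are uniform. The result is uniform among words with the same product. A majority of $O(s)$ independent trials has error below $60^{-s}$, so one choice of the randomness works for all words. This solves the word problem in $\mathsf{TC}^0$ on infinitely many lengths.

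If no such family exists, condition (b) holds. Sampling from fair bits changes $X_s$ only by an exponentially small statistical distance, which does not affect this conclusion. ∎
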